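# A Sharp 4/3 Bound on Distinct Edges in ddCRP Multigraphs with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghalebi et al. build sparse dynamic multigraphs from the distance-dependent Chinese restaurant process (ddCRP). Their guarantees count repeated interactions as separate edges. We determine how far these guarantees improve when each interacting pair is counted once. Suppose that the total weight which the $i$th edge gives to its predecessors grows as $i^{a+o(1)}$, with $0\le a<1$. For every bounded decay function and arrival sequence with this property, the basic ddCRP multigraph on $V$ vertices almost surely has at most $V^{4/3+o(1)}$ distinct edges. The exponent $4/3$ is attained, and we find the optimal exponent for every $a$. Under the same assumption, window, exponential and logistic decay always give exponent $1$. The bound fails if the total weight is only bounded from above. It also fails for the hierarchical version of the model, which attains every exponent in $(1,2)$ at a constant arrival rate.

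## 1 Introduction

An interaction network can grow because new pairs of individuals make contact, or because existing contacts repeat. Only the first kind of growth changes the underlying binary graph. In many real networks the number of connected pairs grows as a power of the number of vertices, with an exponent strictly between one and two [10]. It is natural to ask which exponents a given model can produce.

Ghalebi et al. [1] propose two models in which new edges favor recently active vertices. The basic model draws endpoints from a ddCRP [2]. The Dynamic Nonparametric Network Distribution (DNND) adds a clustering of the edges and a Pitman–Yor base measure. Both are proved sparse by showing that $n$ interactions involve many vertices. For the basic model with memory of order $n^a$, this bounds the number of connected pairs by $V^{1/(1-a)}$, which is subquadratic only for $a<1/2$.

We show that the binary graph behaves differently. Its largest possible exponent rises with $a$ until $a=1/4$, then falls, and equals one from $a=1/2$ onwards.

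**Contributions:** (1) For the basic model with memory $i^{a+o(1)}$, we prove an upper bound on the number of distinct edges that holds for all bounded decay functions and arrival times. (2) We construct matching examples, so the maximal exponent $4/3$ cannot be lowered. (3) Under the same assumption, we show that the decay functions used in the experiments of [1] give exponent one. (4) We show by example that the $4/3$ bound extends neither to irregular memory nor to DNND.

## 2 Background and related work

### 2.1 Sparsity and densification

Consider edges $(s_1,r_1),\dots,(s_n,r_n)$. Let $V_n$ be the number of vertices they contain. Let $D_n$ be the number of distinct unordered pairs $\{s_i,r_i\}$, loops included, so that $V_n/2\le D_n\le n$. The multigraph is sparse if $n=o(V_n^2)$, and the binary graph is sparse if $D_n=o(V_n^2)$. The *densification exponent* is $\lim \log D_n/\log V_n$, when this limit exists.

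### 2.2 Edge-exchangeable and dynamic models

The distinction between the two graphs is well understood when edges are exchangeable. Cai et al. [3] and Crane and Dempsey [4] show that merging parallel edges can make a dense multigraph sparse. The closest work to ours is by Janson [5], who studies the merged graph in detail, including the case of power-law vertex weights. These analyses use the conditional independence of the edges, which a general ddCRP lacks.

Naik et al. [11] prove sparsity for a different dynamic model, built from random measures. For the models of [1], we know of no earlier bound on $D_n$ beyond $D_n\le n$.

### 2.3 The ddCRP and its lineages

In the link representation of Blei and Frazier [2], each observation points to itself or to an earlier observation, and clusters are the trees of the resulting forest. Following the links backwards gives coalescing *lineages*.

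Lineages with heavy-tailed steps appear in seed bank models [8, 9] and in the urn of Hammond and Sheffield [6]. Our extremal example adapts that urn by adding innovation and a growing arrival rate. The use of renewal measures and Fourier analysis to control coalescence comes from [6]; see also Igelbrink and Wakolbinger [7].

## 3 Distinct edges in the basic dynamic multigraph

Fix $\tau>0$, deterministic times $t_1\le t_2\le\cdots$, and a non-increasing decay function $f:[0,\infty)\to[0,1]$. Any bounded decay function can be put in this form by rescaling $\tau$. Define the *memory* $F(i)$ and the innovation probability $\kappa_i$ by

$$F(i)=\sum_{j<i}f(t_i-t_j),\qquad \kappa_i=\frac{\tau}{\tau+2F(i)}.$$

We call the two endpoints of an edge *sites*. Independently of all other sites, a site of edge $i$ is a *root* with probability $\kappa_i$. It links to any given site of an edge $j<i$ with probability $f(t_i-t_j)/(\tau+2F(i))$. The vertices are the trees of this forest. This is Equation 2 of [1], with each root creating a fresh vertex. (The appendix of [1] also lets $r_i$ copy $s_i$; we follow the displayed definition.)

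**Assumption 1.** For some $a\in[0,1)$, we have $1+F(i)=i^{a+o(1)}$.

This is a two-sided form of the condition $F(i)=O(i^a)$, $a<1/2$, used in [1]. Our bounds involve the following function $\psi$.

| Memory exponent | $\psi(a)$ | $\psi(a)/(1-a)$ |
|---|---|---|
| $0\le a\le 1/4$ | $1$ | rises from $1$ to $4/3$ |
| $1/4\le a\le 1/2$ | $3/2-2a$ | falls from $4/3$ to $1$ |
| $1/2\le a<1$ | $1-a$ | $1$ |

**Theorem 1.** *Under Assumption 1, almost surely $V_n=n^{1-a+o(1)}$ and $D_n\le n^{\psi(a)+o(1)}$. In particular, $D_n\le V_n^{4/3+o(1)}$.*

The binary graph is therefore sparse for every $a<1$. This includes $a>1/2$, where the multigraph has superquadratically many edges.

All proofs are given in Appendix A, but the source of the exponent is easy to describe. Take $1/4\le a\le1/2$, and consider lineages that reach their root in about $N$ steps, all at indices of order $n$. They account for at most about a fraction $N/n^a$ of the sites. A general estimate on heights in random forests (Lemma 1) shows that they belong to at most about $n^{1-a}/N$ vertices. They thus yield at most about

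$$\min\{n(N/n^a)^2,\ (n^{1-a}/N)^2\}$$

distinct edges. The two terms balance at $N=n^{1/4}$. A suitable power-law decay realizes this balance.

**Theorem 2.** *Let $0<a\le1/2$ and $\beta=\min(a,1/4)/(1-a)$. Take*

$$f(d)=(1+d)^{-1-\beta},\qquad t_{i+1}-t_i=2^{-ak}\quad(2^k\le i<2^{k+1}).$$

*Then Assumption 1 holds, and almost surely $D_n=n^{\psi(a)+o(1)}$.*

For $a=0$ and for $a\ge1/2$, the bound of Theorem 1 is always attained, because $D_n\ge V_n/2$. So $\psi$ is optimal for every $a$. At $a=1/4$, the decay $f(d)=(1+d)^{-4/3}$ gives $D_n=V_n^{4/3+o(1)}$.

Rapidly decaying functions cannot produce this effect.

**Theorem 3.** *Suppose that Assumption 1 holds, that $f(d_0)>0$ for some $d_0>0$, and that $f(d)=O(d^{-K})$ for every $K$. Then almost surely $D_n=V_n^{1+o(1)}$.*

This covers window, exponential and logistic decay. With these choices, the average number of distinct neighbors of a vertex is subpolynomial.

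Finally, the lower bound on memory in Assumption 1 cannot be removed.

**Proposition 4.** *For each $0<a\le1/2$, there are a decay function and arrival times with $F(i)=O(i^a)$ such that, almost surely, $V_n=n^{1-a+o(1)}$ and $D_n=n^{1-o(1)}$.*

Under the one-sided assumption of [1], the exponent $1/(1-a)$ is therefore optimal even for the binary graph.

## 4 Distinct edges in structured multigraphs

In DNND, the edges are first clustered by a ddCRP with decay $f_1$ and concentration $\alpha>0$. Given the clusters, all sites choose links independently. The sender of edge $i$ is a root with weight $\tau$, and links to the sender of an earlier edge $j$ in its cluster with weight $f_2(t_i-t_j)$. Recipients do the same among recipients.

The resulting trees are called *tables*. They receive independent labels from $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$, where $\gamma>0$ and $\Theta$ is diffuse. The labels are the vertices.

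**Theorem 5.** *Let $0<\sigma<1$.*

*(i) Suppose that $\sum_{j<i}f_2(t_i-t_j)\le i^{a+o(1)}$ with $0\le a<1$. Then, for every $f_1$, almost surely $D_n\le V_n^{1/(1-a)+o(1)}$.*

*(ii) Let $t_i=i$, $f_1\equiv1$ and $f_2(d)=(1+d)^{a-1}$, with $0<a<1$. Then almost surely*

$$V_n=n^{\sigma(1-a)+o(1)},\qquad D_n=n^{2\sigma(1-a)/(2-a)+o(1)}.$$

*The densification exponent is therefore $2/(2-a)$.*

Part (i) is a short extension of the exchangeable calculation in [5]. With $a=0$, it covers the bounded-memory setting of Theorem 2 of [1]. There the binary graph has exponent one for every $\sigma\in(0,1)$, although sparsity of the multigraph is only guaranteed for $\sigma>1/2$.

Part (ii) separates the two models. For $a>1/2$, the decay $f_2$ gives exponent one in the basic model, by Theorem 1. Adding an ordinary Chinese restaurant clustering and Pitman–Yor labels raises the exponent above $4/3$. The extra edges come from rare clusters. Their members are far apart in time, so they open many tables before reinforcement takes hold.

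## 5 Discussion

Under polynomial memory, the densification exponents of the basic model fill exactly the interval $[1,4/3]$. Exponents above one require a slowly decaying $f$, in the sense that Theorem 3 must not apply. DNND reaches every exponent in $(1,2)$. In both DNND settings where we determine the exponent, it does not depend on $\sigma$.

Our results are asymptotic and leave the $n^{o(1)}$ factors undetermined. We have also not found the largest DNND exponent for a given $a$ over all $f_1$, $f_2$ and arrival times.

## Broader impacts

This work is theoretical and uses no data. It suggests that a model which fits the total number of interactions should be checked separately against the number of distinct contacts.

# Supplementary material

## A Proofs

We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le n^{o(1)}B$, uniformly in the indices involved. An event holds *with high probability* (whp) if its failure probabilities are summable along powers of two. Since $V_n$ and $D_n$ are monotone, the Borel–Cantelli lemma turns whp estimates of exponents into almost sure ones.

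We use two elementary facts throughout.

- A sum of independent indicators with divergent mean is almost surely asymptotic to its mean.
- Take any $Y$ edges, and let $Z$ count the ordered pairs $(i,j)$ of them, including $i=j$, that join the same two vertices. By Cauchy–Schwarz, at least $Y^2/Z$ of these edges are distinct.

### A.1 Two lemmas on random forests

Consider ordered sites with independent links $c_y\le y$, where $c_y=y$ means that $y$ is a root. Put $p_y(x)=P(c_y=x)$. For an interval $J$ of sites, the *height in $J$* of $x\in J$ is the largest number of links in a chain of distinct sites of $J$ ending at $x$.

The first lemma is an analogue of Kolmogorov's $1/N$ survival estimate for critical branching. It needs no homogeneity.

**Lemma 1.** *Suppose that $p_y(x)\le p_*$ for all $y\in J$ and $x<y$, and that $0<\kappa_-\le p_y(y)\le\kappa_+$ on $J$. Put $\eta=p_*\log(1/\kappa_-)$. The expected number of roots in $J$ with height at least $N$ in $J$ is at most*

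$$\kappa_+|J|\max\{2\eta,\ 7/(N+7)\}.$$

*Proof.* Let $X$ be a sum of independent indicators with means $\phi_j$. Let $b_j$ be the probability that one of the first $j$ occurs. Then $0\le b_j-b_{j-1}\le\phi_j$, and counting all successes after the first gives $E(X-1)_+=\sum_j\phi_jb_{j-1}$. Telescoping $b_j^2$ yields

$$P(X\ge1)^2\le2E(X-1)_++\sum_j\phi_j^2.\tag{1}$$

Let $A_N$ be the set of sites with height at least $N$ in $J$. For $z\in J$, let $X_z$ count the sites $y>z$ of $A_N$ with $c_y=z$. Then $z\in A_{N+1}$ exactly when $X_z\ge1$, so

$$\sum_z(X_z-1)_+\le|A_N|-|A_{N+1}|.\tag{2}$$

Let $\mathcal F_z$ reveal which sites of $J$ link to each earlier site $x>z$. It determines the height of every $y>z$. Call $y>z$ *pending at $z$* if $c_y\le z$ or $c_y=y$. Given $\mathcal F_z$, the pending sites link to $z$ independently, with probabilities

$$\phi_y(z)=\frac{p_y(z)}{p_y(y)+\sum_{x\le z}p_y(x)}.$$

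Comparison with $\int dt/t$ gives $\sum_z\phi_y(z)\le\log(1/\kappa_-)$. The height of $y$ is independent of $c_y$. Hence

$$E\sum_z\ \sum_{y\in A_N\text{ pending at }z}\phi_y(z)^2=\sum_yP(y\in A_N)\sum_{z<y}p_y(z)\phi_y(z)\le\eta\,E|A_N|.$$

Put $v_N=E|A_N|/|J|$. Apply (1) given $\mathcal F_z$, sum over $z$, and use (2) together with the Jensen and Cauchy–Schwarz inequalities. This gives

$$v_{N+1}^2\le2(v_N-v_{N+1})+\eta v_N.$$

If $v_{N+1}>2\eta$, then $\eta<1/2$, and rearranging gives $v_{N+1}^2\le6(v_N-v_{N+1})$. Therefore

$$\frac1{v_{N+1}}-\frac1{v_N}\ge\frac1{6+v_{N+1}}\ge\frac17.$$

Since $v_N$ is non-increasing and $v_0=1$, we obtain $v_N\le\max\{2\eta,7/(N+7)\}$. Finally, whether a site is a root is independent of its height. ∎

The second lemma is a standard disjoint-occurrence argument; compare Lemma 2.6 of [7].

**Lemma 2.** *For $l=1,\dots,r$, let $E_l$ be an event determined by the lineages of a set $X_l$ of sites. The probability that all $E_l$ occur and no tree meets two of the sets is at most $\prod_lP(E_l)$. It equals the probability that the $E_l$ occur in $r$ independent copies of the forest, with the $r$ families of lineages pairwise disjoint.*

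*Proof.* Sum over the possible families of lineages. Disjoint families prescribe the links of disjoint sets of sites, so their probabilities multiply. ∎

### A.2 The upper bound

**Theorem 1, restated.** *Under Assumption 1, almost surely $V_n=n^{1-a+o(1)}$ and $D_n\le n^{\psi(a)+o(1)}$.*

*Proof.* The count $V_n$ is a sum of independent indicators with mean $2\sum_{i\le n}\kappa_i=n^{1-a+o(1)}$. This proves the first claim.

For the second, take $n=2^K-1$. For $k<K$, let $J_k$ contain the sites of the edges in $[2^k,2^{k+1})$. Uniformly in $k$, the root probabilities in $J_k$ are $2^{-ak}n^{o(1)}$. Each individual link from $J_k$ has probability $\lessapprox2^{-ak}$.

Suppose that the lineage of a site has its root in $J_k$ and contains $\nu$ sites of $J_k$. Give the site the *type* $(k,N)$, where $N$ is the largest power of two not exceeding $\min(\nu,2^{ak})$. There are $O(\log^2n)$ types. For each type put

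$$p=N2^{-ak},\qquad M=2^{(1-a)k}/N.$$

Any given site has this type with probability $\lessapprox p$. Indeed, either $p>1/2$, or its lineage must stop at one of its first $2N$ sites in $J_k$.

The root of a site of this type has height at least $N-1$ in $J_k$. By Lemma 1 and $N\le2^{ak}$, the expected number of such roots is $\lessapprox M$. By Lemma 2, the expected number of non-loop edges whose endpoints have two given types is $\lessapprox npp'$.

Fix $\epsilon>0$. By Markov's inequality, whp all these counts are at most $n^\epsilon$ times their bounds. Each pair of types then contributes at most $n^{2\epsilon}\min\{npp',MM'\}$ distinct non-loop edges.

If $a\le1/2$, then $pM=2^{(1-2a)k}\le n^{1-2a}$, so

$$\min\{npp',MM'\}\le(n\,pM\,p'M')^{1/2}\le n^{3/2-2a}.$$

If $a\ge1/2$, then $p^{1-a}M^a=N^{1-2a}\le1$, so

$$\min\{npp',MM'\}\le(npp')^{1-a}(MM')^a\le n^{1-a}.$$

There are at most $V_n$ distinct loops, and $D_n\le n$. Summing over types and letting $\epsilon\to0$ completes the proof. ∎

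### A.3 The extremal example

**Theorem 2, restated.** *For the stated decay and arrival times, Assumption 1 holds and almost surely $D_n=n^{\psi(a)+o(1)}$.*

*Proof.* For large $k$, put

$$L=2^k,\quad m=L^a,\quad T=L/m,\quad N=T^\beta=L^{\min(a,1/4)},\quad \rho=N/m.$$

Then $N\le m$, $N^4\le L$ and $L\rho^2=L^{\psi(a)}$. We will use

$$S:=\sum_{d\ge1}f(d/m)\asymp m,\qquad \sum_{d>b}f(d/m)\asymp m(b/m)^{-\beta}\quad(b\ge m).\tag{3}$$

Let $i\in[L,2L)$ and $j<i$. Then $t_i-t_j\ge(i-j)/m$, with equality when $j\ge L$. Also $t_i-t_j\le2(i-j)/m$ when $j\ge i/2$. Hence $F(i)\asymp m$, and Assumption 1 holds. By Theorem 1, only the lower bound on $D_n$ remains.

*Step 1: a dominating renewal kernel.* Let $\ell=\lfloor\delta L\rfloor$, where $\delta\le1/4$ is a constant chosen below. Let $R$ be the last $2\ell$ edges of $[L,2L)$, and let $I$ be the last $\ell$.

For $i\in R$, (3) gives $F(i)\ge S(1-C_0/N)$, with $C_0$ independent of $\delta$. For $1\le d\le2\ell$, a site in $R$ therefore links $d$ edges back with probability at most

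$$q(d):=\frac{f(d/m)}{S(1-C_0/N)}.$$

Set $q=0$ elsewhere. By (3),

$$\sum_dq(d)\le\frac{1-c_0\delta^{-\beta}/N}{1-C_0/N},$$

with $c_0>0$ independent of $\delta$. Fix $\delta$ so that $c_0\delta^{-\beta}\ge C_0+1$. Then $\sum_dq(d)\le1-1/N$. Define

$$u=\sum_{r\ge0}q^{*r},\qquad g(d)=\sum_eu(e)u(e+d).$$

A lineage from edge $i\in R$ visits edge $j\in R$ with probability at most $u(i-j)$. Moreover, $\sum_du(d)\le N$ and $\sum_dg(d)\le N^2$.

*Step 2: an $\ell^2$ estimate.* For $0<|\omega|\le\pi$, the Fourier transform of $q$ satisfies

$$|1-\hat q(\omega)|\ge\frac1N+\sum_dq(d)(1-\cos d\omega).$$

Put $b=\lceil\max(m,2\pi/|\omega|)\rceil$, so that $|\sum_{d\le b}\cos d\omega|\le\pi/|\omega|\le b/2$. If $b\le2\ell$, the last sum is at least $q(b)b/2\gtrsim(b/m)^{-\beta}$. If $b>2\ell$, then $(m|\omega|)^\beta\lesssim1/N$. In both cases,

$$|1-\hat q(\omega)|\gtrsim\max\{1/N,\ \min(1,(m|\omega|)^\beta)\}.$$

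Since $\hat g=|1-\hat q|^{-2}$, Parseval's identity gives

$$\sum_dg(d)^2\lesssim1+\frac1m\Big(\frac{N^4}T+\int_{1/T}^1x^{-4\beta}\,dx\Big)\lesssim\log L.\tag{4}$$

Here the integral is at most $\max(1,N^4/T)\log T$, and $N^4\le mT$. Using $u(d)=(q*u)(d)$ for $d\ge1$, we also get

$$\sum_{d\ge1}u(d)^2=\sum_eq(e)g(e)\le\|q\|_2\|g\|_2\lesssim\sqrt{(\log L)/m}=o(1).\tag{5}$$

*Step 3: rooting and coalescence.* Call a site *local* if its root lies in $R$. Any site in $R$ is local with probability $\lesssim\sum_du(d)/m\le\rho$.

For sites in $I$, the reverse bound also holds. Set $\xi_z=1$ if $z$ is a root, and $\xi_z=\min(1,d/\ell)$ if $z$ links $d$ edges back. Since $\beta<1$, every site $z$ in $R$ has

$$E\xi_z\lesssim1/m+(\ell/m)^{-\beta}\lesssim1/N.$$

A lineage from $I$ either stops in $R$ or leaves $R$. In both cases, the $\xi_z$ of its sites in $R$ sum to at least one. Whether it visits $z$ is independent of $\xi_z$, so it visits $\gtrsim N$ sites of $R$ in expectation. Each visited site is a root with probability $\asymp1/m$. A site in $I$ is therefore local with probability $\asymp\rho$.

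Now take distinct sites $x,y$ in edges $i,j\in R$. Decomposing at the first common site of their lineages gives

$$P(x,y\text{ are local and in the same tree})\lesssim\rho\,g(i-j).\tag{6}$$

*Step 4: counting edges.* Call $i\in I$ *good* if its two sites are local and lie in different trees. Consider independent lineages from these two sites. They are both local with probability $\asymp\rho^2$. By (5), the probability that they meet and are both local is $\lesssim\rho^2\sum_{d\ge1}u(d)^2=o(\rho^2)$. By Lemma 2, the number $Y$ of good edges has $EY\asymp L\rho^2$.

Let $Z$ count the ordered pairs of good edges joining the same vertices. There are two ways to match their endpoints. Lemma 2, (6) and (4) give

$$EZ\lesssim L\rho^2\sum_dg(d)^2\lesssim L\rho^2\log L.$$

To bound $EY^2$, split pairs of good edges by the number of vertices they share. By Lemma 2 and (6):

- pairs sharing none contribute at most $(EY)^2$;
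- pairs sharing one contribute $\lesssim L\rho^3\sum_dg(d)\le L\rho^3N^2$;
- pairs sharing two contribute $EZ$.

Therefore

$$\frac{\operatorname{Var}Y}{(EY)^2}\lesssim\frac{\log L}{L^{\psi(a)}}+\frac{Nm}L\lesssim L^{-1/4}.$$

For each $\epsilon>0$, whp $Y\ge EY/2$ and $Z\le L^\epsilon EZ$. Hence whp $D_{2L}\ge Y^2/Z\ge L^{\psi(a)-2\epsilon}$. ∎

### A.4 Light tails

**Theorem 3, restated.** *Under Assumption 1, if $f(d_0)>0$ for some $d_0>0$ and $f$ decays faster than every power, then almost surely $D_n=V_n^{1+o(1)}$.*

*Proof.* By Theorem 1, we may assume that $a<1/2$. Fix $\epsilon>0$ with $2a+3\epsilon<1$, and put $m=n^a$ and $b=\lceil mn^{2\epsilon}\rceil$. We count the distinct edges with indices in $[n,2n)$.

A time interval of length $d_0$ contains at most $1+\max_{i<2n}F(i)/f(d_0)\lessapprox m$ of the edges $i<2n$. By the tail assumption, whp no link from these edges spans more than $n^\epsilon$ units of time. So whp no link spans more than $b$ edges.

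Root probabilities in $[n/2,2n)$ are $m^{-1}n^{o(1)}$, and $mn^\epsilon b=o(n)$. Hence whp every lineage from $[n,2n)$ has at most $mn^\epsilon$ sites and stays in $[n/2,2n)$.

Fix a power of two $N\le mn^\epsilon$. Consider the edges whose longer lineage has at least $N$ and fewer than $2N$ sites. Cover $[n/2,2n)$ by $O(n/(Nb))$ overlapping subintervals $Q$ of length $O(Nb)$, so that each subinterval of length $2Nb$ lies in some $Q$.

Both lineages of such an edge lie in one $Q$, and one of the two roots has height at least $N-1$ in $Q$. These edges thus give at most $\sum_QV(Q)M(Q)$ distinct pairs. Here $V(Q)$ counts the roots in $Q$, and $M(Q)$ counts those with height at least $N-1$.

By Chernoff's bound, whp $V(Q)\le Nn^{3\epsilon}$ for all $N$ and $Q$. By Lemma 1,

$$E\sum_QM(Q)\lessapprox\frac nm\max\Big\{\frac1m,\frac1N\Big\}\le\frac{n^{1+\epsilon}}{mN}.$$

Apply Markov's inequality and sum over $N$. Whp there are at most $n^{1-a+6\epsilon}$ distinct edges in $[n,2n)$. Summing over dyadic blocks and using $D_n\ge V_n/2$ proves the claim. ∎

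### A.5 Irregular memory

**Proposition 4, restated.** *For $0<a\le1/2$, one can have $F(i)=O(i^a)$ and, almost surely, $V_n=n^{1-a+o(1)}$ and $D_n=n^{1-o(1)}$.*

*Proof.* Let $\Delta_k=2^{k^2}$. Set $f=1$ on $[0,\Delta_1)$ and $f=2^{-(1-a)k}$ on $[\Delta_k,\Delta_{k+1})$ for $k\ge1$. Space the $L=2^k$ edges of the block $[2^k,2^{k+1})$ at distance $\Delta_k$. Precede the block by a gap on which $f$ falls below $8^{-k}$.

Every weight within the block equals $L^{a-1}$, so $F(i)=O(i^a)$. The probability of any link from this block to an earlier one is $O(2^{-k})$. We may therefore condition on there being none, which keeps the links independent.

Put $\theta=\tau L^{1-a}/2$. A site with $j$ earlier edges in its block is a root with probability $\theta/(\theta+j)$. The expected number of roots in the block is thus $L^{1-a+o(1)}$, with or without the conditioning. This gives the claim for $V_n$.

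A lineage starting after the $j$th edge of the block visits that edge with probability $1/(\theta+j)$. Two distinct sites therefore share a tree with probability at most

$$1/\theta+\sum_{j\ge1}(\theta+j)^{-2}\le2/\theta.$$

It follows that whp at least $L/2$ edges of the block are not loops. For these edges, Lemma 2 gives $EZ\lesssim L+L^2/\theta^2\lesssim L$. For each $\epsilon>0$, whp at least $L^{1-\epsilon}$ of them are distinct. ∎

### A.6 The hierarchical model

We use two standard facts [12, Chapter 3].

- For $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$ with $0<\sigma<1$, almost surely the ranked masses satisfy $h_v\asymp v^{-1/\sigma}$, and $r$ draws contain $\asymp r^\sigma$ distinct values. The constants are random.
- In a Chinese restaurant process, the assignments are i.i.d. given frequencies $P_k=B_k\prod_{l<k}(1-B_l)$, where the $B_k$ are i.i.d. $\mathrm{Beta}(1,\alpha)$. In particular, $k^{-1}\log P_k\to-1/\alpha$ almost surely.

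We condition on $H$ throughout. Suppose the first $n$ edges join at most $B$ distinct pairs of tables. Each pair consists of a sender table and a recipient table, which have independent labels. As in the exchangeable case [5],

$$E[D_n\mid\text{tables},H]\le\sum_{v,v'}\min(1,Bh_vh_{v'})\lesssim B^\sigma\log(2B).\tag{7}$$

**Theorem 5(i), restated.** *If the memory of $f_2$ is at most $i^{a+o(1)}$, then almost surely $D_n\le V_n^{1/(1-a)+o(1)}$.*

*Proof.* Given the clusters, the sites are roots independently, each with probability at least $i^{-a-o(1)}$. There are therefore at least $n^{1-a-o(1)}$ tables, and $V_n\ge n^{\sigma(1-a)-o(1)}$. Taking $B=n$ in (7) and applying Markov's inequality gives $D_n\le n^{\sigma+o(1)}$. ∎

**Theorem 5(ii), restated.** *If $t_i=i$, $f_1\equiv1$ and $f_2(d)=(1+d)^{a-1}$, then almost surely $V_n=n^{\sigma(1-a)+o(1)}$ and $D_n=W^{2\sigma}n^{o(1)}$, where $W=n^{(1-a)/(2-a)}$.*

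*Proof.* Condition also on the cluster frequencies, and put $\lambda=\log^2n$.

*Step 1: regularity within clusters.* Whp the first $n$ edges use only the $O(\log n)$ clusters of frequency at least $n^{-3}$. Consider such a cluster, with frequency $\mu$ and index set $\Xi\subset[1,n]$. By Chernoff's bound, whp every such cluster and every integer interval $Q\subset[1,n]$ satisfy

$$|\Xi\cap Q|\le2\max(\mu|Q|,\lambda),\qquad|\Xi\cap Q|\ge\mu|Q|/2\ \text{ if }\mu|Q|\ge\lambda.$$

Fix cluster assignments with these properties. The sender and recipient forests are now independent. For $i\in\Xi$, summing over dyadic distances shows that:

- earlier edges of $\Xi$ within distance $d$ have total weight $\lesssim\lambda+\mu d^a$;
- if $\mu i\ge4\lambda$, the edges of $\Xi\cap[1,i/2]$ have total weight $\gtrsim\mu i^a$.

A site of edge $i$ is therefore a root with probability $\lesssim\lambda/(\mu i^a)$. With probability $\gtrsim1/\lambda$, it is a root or links to an edge in $[1,i/2]$. So a lineage visits $O(\lambda)$ sites of any block $[w,2w)$ in expectation.

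*Step 2: upper bounds.* By Step 1, a given lineage has its root in $[w,2w)$ with probability $\lessapprox p_w:=1/(\mu w^a)$. The cluster has $\lessapprox M_w:=w^{1-a}$ roots there in expectation. Summing over dyadic blocks and clusters gives at most $n^{1-a+o(1)}$ tables. With the lower bound from part (i), this proves the claim for $V_n$.

Clusters with $\mu n<1$ have $O(\lambda)$ edges. For any other cluster, classify edges by the dyadic blocks of their two roots, as in Theorem 1. Up to a factor $n^\epsilon$, whp each class joins at most

$$\min\{\mu np_wp_{w'},\,M_wM_{w'}\}\le(\mu np_wp_{w'})^{1-a}(M_wM_{w'})^a=(n/\mu)^{1-a}$$

distinct pairs of tables. The cluster also has only $\lessapprox\mu n$ edges. For every $\mu$, we have $\min\{\mu n,(n/\mu)^{1-a}\}\le W^2$. Now (7) gives $D_n\le W^{2\sigma}n^{o(1)}$.

*Step 3: lineages in a rare cluster.* Since $k^{-1}\log P_k\to-1/\alpha$, some cluster has frequency $\mu=n^{-a/(2-a)+o(1)}$. Work in this cluster, and put

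$$w=\lceil(\lambda^3/\mu)^{1/a}\rceil,\qquad\zeta=\lambda^{-3/a}.$$

Then $w=o(n)$, $\mu w=Wn^{o(1)}$ and $\mu n=W^2n^{o(1)}$. Call a link from edge $i$ *short* if it spans at most $\zeta i$ indices. Call a site *clean* if its lineage has no short link and its root lies in $[w,2w)$.

For $i\ge w$, the total weight of the earlier edges in the cluster is $\asymp\mu i^a\ge\lambda^3$. A site of edge $i$ is then a root or has a short link with probability $O(\lambda^{-2})$. It links into $[1,i/2]$ with probability bounded away from zero. A lineage from $(n/2,n]$ thus takes $O(\log n)$ steps above $2w$ in expectation. With probability $1-o(1)$, it passes below $2w$ without a short link.

By regularity and the monotonicity of $f_2$, a link passing below $2w$ lands in $[w,2w)$ with conditional probability at least $1/5$. The site it lands on is a root with probability $\gtrsim\lambda^{-3}$. So every site of the cluster in $(n/2,n]$ is clean with probability $n^{-o(1)}$.

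A non-short link from an edge $i\ge w$ hits any given site with probability

$$\lesssim\frac{(\zeta i)^{a-1}}{\mu i^a}\lessapprox\frac1W.$$

A clean lineage has $O(\zeta^{-1}\log n)=n^{o(1)}$ sites. Given two distinct senders, reveal the lineage of the earlier one and then follow that of the later one. A union bound gives

$$P(\text{both are clean and at the same table})\lessapprox1/W.\tag{8}$$

The same holds for recipients.

*Step 4: counting labeled edges.* Put $M=\lceil W^\sigma\rceil$, and let $U$ contain the atoms of $H$ with ranks in $[M,2M)$. Each has mass $\asymp1/W$. Call a site *marked* if it is clean and its label lies in $U$. For sites of $\Xi\cap(n/2,n]$, this has probability $(M/W)n^{o(1)}$.

Let $Y$ count the edges of $\Xi\cap(n/2,n]$ with both sites marked. By independence of senders and recipients, $EY=M^2n^{o(1)}$.

For two distinct senders $x,y$, split according to whether they share a table. Then (8) and Lemma 2 give

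$$P(x,y\text{ marked})\le\big(1+n^{o(1)}/M\big)P(x\text{ marked})P(y\text{ marked}),$$

$$P(x,y\text{ marked, with equal labels})\lessapprox M/W^2.$$

The same bounds hold for recipients. The first gives $\operatorname{Var}Y/(EY)^2\lessapprox1/M$, so whp $Y\ge EY/2$.

Let $Z$ count the ordered pairs of these $Y$ edges with equal sender labels and equal recipient labels. The second bound gives

$$EZ\lessapprox M^2+W^4(M/W^2)^2=2M^2.$$

Forgetting directions merges at most two pairs into one. Hence, for each $\epsilon>0$, whp $D_n\ge Y^2/(2Z)\ge W^{2\sigma}n^{-\epsilon}$. ∎
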